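\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thm-restate}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{Least-Core Sensitivity via Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harris, Prasad, and Trockman showed that estimating the value function of a
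monotone coalitional game changes its least-core deficit by at most the
largest average error under a \emph{balanced} distribution over coalitions.
We give a short proof that uses no linear programming duality and no
separation or fixed-point theorem: we minimize one sum of squares and observe
that the minimum is zero. Without monotonicity, the same argument proves the
bound for binary rewards. For general rewards the bound is false, and the
argument gives a sharp replacement. We also give a short proof of their
computational guarantee, for a simpler algorithm that uses fewer samples.
\end{abstract}

\section{Introduction}

Generative AI systems often build their output from material that belongs to
other people. An answer written by a language model may rest on a dozen
retrieved web pages, some of which substitute for one another and some of
which are useful only in combination. A platform that wishes to pay the
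authors of those pages needs a rule for dividing the answer's value.

Harris, Prasad, and Trockman~\cite{HPT} call this problem \emph{in-context
credit assignment}. They propose the \emph{least core}, which makes the
largest underpayment to any coalition of creators as small as possible. The
platform can only estimate what each coalition is worth, so the proposal
depends on their sensitivity theorem~\cite[Theorem~3.1]{HPT}. It bounds the
error in the least-core deficit by the largest average estimation error under
a distribution that includes every creator equally often. Their proof applies
strong duality to two linear programs (LPs) and compares the dual optima. We
ask:

\begin{center}
\textbf{Q:} \emph{Can the guarantees for least-core credit assignment be
proved in a few lines from first principles?}
\end{center}

Our main contribution is such a proof of the sensitivity theorem
(Theorem~\ref{thm:main}). We look for side payments among the creators that
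offset the estimation errors, and choose them to minimize the sum of squared
shortfalls. Setting the derivative to zero shows that the shortfalls are
balanced, and one line then shows that they vanish. One more line removes any
negative shares. The proof invokes no result beyond elementary calculus.

Only that last line uses monotonicity of the value functions. The revised
version of~\cite{HPT} assumes monotonicity throughout, and we prove its
theorem exactly as stated. The first version omits the assumption, and in that
generality the bound fails for three creators (Example~\ref{ex:counter}). The
same side payments show what remains true there: the bound holds for binary
rewards, and it holds for all rewards with a sharp extra factor of at most two.

Finally, we turn to the computational guarantee~\cite[Theorem~4.2]{HPT}, which
is obtained from an ellipsoid method that samples new coalitions in every
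round. We reach the same conclusion by sampling once and solving the sampled
program (Theorem~\ref{thm:sample}). The analysis consists of Helly's theorem
and one coin flip per sample.

\subsection{Related Work}

Balancedness originates in the Bondareva--Shapley
theorem~\cite{Bondareva,Shapley}, which is usually proved by LP duality. Forand
and Uyanik~\cite{FU} give fixed-point proofs. Our Lemma~\ref{lem:transfer} is
a form of that theorem, so we prove it rather than cite it. The observation
that monotonicity makes lower bounds on individual payoffs redundant in the
least core goes back to Maschler, Peleg, and Shapley~\cite{MPS}.

Least squares is a known route to theorems of the alternative; see
Dax~\cite{Dax} for Farkas' lemma and Korman, McCann, and Seis~\cite{KMS} for
LP duality. The function we minimize has also appeared in cooperative game
theory. Laplace Mermoud~\cite{LM} studies its gradient flow in games with a
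nonempty core, and uses the fact that the positive excesses at a stationary
point are balanced. Garc\'ia-Segador, Grabisch, Laplace Mermoud, and
Miranda~\cite{GGLM} minimize it to find the closest balanced game. These are
the closest precedents for our argument. We apply the function to the
\emph{estimation error} rather than to either game, so that a single
minimization gives all of our sensitivity bounds.

On the computational side, Yan and Procaccia~\cite{YP} proposed solving the
least-core LP on sampled coalitions. The sample size we obtain for their
method also follows, up to constants, from general results on scenario
optimization and stable sample compression~\cite{BHMZ,Berger} (see
also~\cite{CG}), so we do not claim the rate as new. Our use of Helly's
theorem follows Calafiore and Campi~\cite{CC}. The probabilistic step is a
variant of the argument of Bousquet, Hanneke, Moran, and
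Zhivotovskiy~\cite{BHMZ}. We replace their union bound over blocks of samples
by random subsampling in the style of Clarkson and Shor~\cite{CS}.

\section{Setting and Background}

We use the model of~\cite{HPT}. The creators are $N=\{1,\dots,n\}$. The true
and estimated value functions $v,\hv:2^N\to[0,1]$ both equal $0$ on
$\emptyset$ and $1$ on $N$. A value function $v$ is \emph{monotone} if
$v(S)\le v(T)$ whenever $S\subseteq T$. For $\vec x\in\mathbb R^N$ we write
$x(S)=\sum_{i\in S}x_i$. Positive parts $a^+=\max\{a,0\}$ are taken
coordinatewise, so that $x^+(S)=\sum_{i\in S}x_i^+$.

\begin{definition}[Least core]
A \emph{value-sharing scheme} is a vector $\vec u\ge0$ with $u(N)=1$. For
$\eps\ge0$, the set $\core_\eps$ consists of the schemes with
$u(S)\ge v(S)-\eps$ for all $S\subseteq N$. The \emph{least-core deficit}
$\eps^*$ is the smallest $\eps$ for which this set is nonempty. Replacing $v$
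by $\hv$ defines $\widehat{\core}_\eps$ and $\heps$.
\end{definition}

\begin{definition}[Balanced error]
A probability distribution $\vec\lambda$ on $2^N$ is \emph{balanced} if
$\sum_{S\ni i}\lambda_S$ does not depend on $i$. Let $\Lambda$ be the
(nonempty, compact) set of such distributions. The error on a coalition and
the \emph{balanced error} are
\[
d(S)=|v(S)-\hv(S)|
\qquad\text{and}\qquad
B=\max_{\vec\lambda\in\Lambda}\sum_{S\subseteq N}\lambda_S\,d(S).
\]
\end{definition}

\section{Sensitivity of the Least Core}\label{sec:sens}

We first treat monotone value functions, and then remove that assumption for
general and for binary rewards. Complete proofs are in
Appendix~\ref{app:sens}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
(Harris, Prasad, and Trockman.) If $v$ and $\hv$ are monotone, then
\[
|\eps^*-\heps|\;\le\;B\;=\;
\max_{\vec\lambda\in\Lambda}\sum_{S\subseteq N}\lambda_S\,|v(S)-\hv(S)|.
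\]
\end{restatable}

To convert a scheme for one game into a scheme for the other, we would like to
pay each coalition its error $d(S)$. The next lemma says that side payments
among the creators can do this up to a loss of $B$.

\begin{restatable}{lemma}{lemtransfer}\label{lem:transfer}
There is $\vec z\in\mathbb R^N$ with $z(N)=0$ and $z(S)\ge d(S)-B$ for all
$S\subseteq N$.
\end{restatable}

Theorem~\ref{thm:main} follows by adding $\vec z$ to a least-core scheme,
raising negative shares to zero, and rescaling. The lemma needs no
monotonicity, but the following example shows that the theorem does.

\begin{example}\label{ex:counter}
Let $k\ge2$ and $n=k+1$, and let $\cF$ consist of the $(k-1)$-element subsets
of $\{1,\dots,k\}$. Set $v=1$ and $\hv=1-1/k$ on $\cF$, and set $v=\hv=0$ on
all other proper subsets of $N$. Paying $1/k$ to each of the first $k$
creators shows that $\heps=0$ and $\eps^*\le1/k$. Under any scheme, the
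average of $u(S)$ over $\cF$ is at most $1-1/k$. Hence $\eps^*=1/k$.

Suppose a balanced distribution puts mass $p$ on $\cF$. Some creator is then
included with probability at least $p(1-1/k)$, while creator $n$ is included
with probability at most $1-p$. Thus $p\le k/(2k-1)$. Since $d$ equals $1/k$
on $\cF$ and vanishes elsewhere,
\[
B\le\frac1{2k-1}<\frac1k=|\eps^*-\heps|.
\]
For three creators, the deficits differ by $1/2$ although $B\le1/3$.
\end{example}

This example is the worst possible. Using only the positive part of $\vec z$
avoids negative shares and gives the following bound.

\begin{restatable}{proposition}{propgeneral}\label{prop:general}
For all value functions $v$ and $\hv$, monotone or not,
\[
|\eps^*-\heps|\le\bigl(2-\max\{\eps^*,\heps\}\bigr)B.
\]
\end{restatable}

Example~\ref{ex:counter} attains equality for every $k$, so no constant factor
below $2$ is valid in general. For binary rewards the factor disappears, which
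shows that~\cite[Corollary~3.4]{HPT} holds without monotonicity.

\begin{restatable}{proposition}{propbinary}\label{prop:binary}
If $v$ and $\hv$ take values in $\{0,1\}$, monotone or not, then
$|\eps^*-\heps|\le B$.
\end{restatable}

\section{Computing the Least Core}\label{sec:comp}

We now seek a scheme that meets the constraints of $\widehat{\core}_{\heps}$
for most coalitions drawn from a distribution $\cD$. We use the sampling
method of~\cite{YP} with egalitarian tie-breaking, which is the baseline in
the experiments of~\cite{HPT}. Monotonicity plays no role in this section.

\begin{definition}[Sampled solution]
Given coalitions $S_1,\dots,S_m$ and $R\subseteq[m]=\{1,\dots,m\}$, consider
the pairs $(\vec u,\eps)$ in which $\vec u$ is a scheme, $\eps\ge0$, and
\[
u(S_j)+\eps\ge\hv(S_j)\qquad\text{for all }j\in R.
\]
Let $\sol(R)$ be the pair that minimizes $\eps$ and, subject to that,
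$\|\vec u\|_2^2$. It exists by compactness and is unique by strict convexity.
\end{definition}

\begin{restatable}{theorem}{thmsample}\label{thm:sample}
Let $\delta,\gamma\in(0,1)$ and
$m\ge\frac2\delta\bigl(n\ln2+\ln\frac1\gamma\bigr)$. Draw $S_1,\dots,S_m$
independently from any distribution $\cD$ over coalitions, and let
$(\vec u,\eps)=\sol([m])$. Then $\eps\le\heps$, and with probability at least
$1-\gamma$,
\[
\mathbb P_{S\sim\cD}\bigl[u(S)+\heps\ge\hv(S)\bigr]
\;\ge\;
\mathbb P_{S\sim\cD}\bigl[u(S)+\eps\ge\hv(S)\bigr]
\;\ge\;1-\delta.
\]
\end{restatable}

Computing $\sol([m])$ takes one LP and one convex quadratic program, each with
$O(m+n)$ constraints. For rational data, such programs can be solved exactly
in time polynomial in their encoding length~\cite{Khachiyan,KTK}.

Theorem~\ref{thm:sample} gives the conclusion of~\cite[Theorem~4.2]{HPT},
without the additive slack $\eta$ of the revised version. It uses
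$O((n+\log(1/\gamma))/\delta)$ samples in total, compared with
$\widetilde O(n^2/\delta)$ there and $O((n+\log(1/\gamma))/\delta^2)$
in~\cite{YP}. It concerns a different algorithm, and makes no claim about the
particular ellipsoid routine of~\cite{HPT}.

\section{Conclusions}

The sensitivity of the least core is governed by one vector of side payments,
which depends only on the estimation errors and is found by least squares.
That vector gives the theorem of Harris, Prasad, and Trockman, isolates the
one step that needs monotonicity, and yields a sharp bound when monotonicity
fails. Their computational guarantee can be met with a single batch of sampled
coalitions.

\appendix

\section{Discussion: Comparison with the Dual Proof}

A complete dual proof of Theorem~\ref{thm:main} has three steps. First, strong
duality gives
\[
\eps^*=\max_{\vec\lambda}\Bigl\{\sum_S\lambda_Sv(S)
-\max_{i\in N}\sum_{S\ni i}\lambda_S\Bigr\},
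\]
where $\vec\lambda$ ranges over \emph{all} distributions because shares must
be nonnegative. Second, one uses monotonicity to enlarge coalitions until an
optimal distribution is balanced. (The first version of~\cite{HPT} omits this
step; its dual is that of the program in which shares may be negative.) Third,
one compares the optima for $v$ and $\hv$. The difficulty lies in the duality
theorem cited in the first step. Our proof forms no dual program and modifies
no distribution, because the derivative of a sum of squares supplies weights
that are already balanced.

Lemma~\ref{lem:transfer} proves no more than the theorem requires. To see
this, scale any error function so that $d\le1/n$, and consider the monotone
games $\hv(S)=|S|/n$ and $v=\hv+d$. Here $\heps=0$, so Theorem~\ref{thm:main}
gives some $\vec u\in\core_B$. The vector $z_i=u_i-1/n$ then satisfies the
lemma.

\section{Appendix for Section~\ref{sec:sens}: Sensitivity of the Least Core}
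\label{app:sens}

\lemtransfer*
\begin{proof}
On the hyperplane $z(N)=0$, minimize the continuously differentiable function
\[
F(\vec z)=\sum_{S\subseteq N}w_S^2,
\qquad\text{where } w_S=\bigl(d(S)-B-z(S)\bigr)^+ .
\]
A minimizer exists: on this hyperplane, $\|\vec z\|\to\infty$ forces
$\min_iz_i\to-\infty$, so the singleton terms drive $F$ to infinity. At a
minimizer, the partial derivatives $\partial_iF=-2\sum_{S\ni i}w_S$ are all
equal, since otherwise a small payment from one creator to another would
decrease $F$. So $\sum_{S\ni i}w_S$ has a common value $\mu$, and $\vec w$ is
a nonnegative multiple of a balanced distribution. Using $(a^+)^2=a^+a$,
\[
F(\vec z)=\sum_Sw_S\bigl(d(S)-B-z(S)\bigr)
=\underbrace{\sum_Sw_S\bigl(d(S)-B\bigr)}_{\le\,0\text{ by definition of }B}
-\underbrace{\mu\,z(N)}_{=\,0}\;\le\;0.
\]
Hence every $w_S$ is zero, which is the claim.
\end{proof}

\thmmain*
\begin{proof}
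By symmetry it suffices to show that $\eps^*\le\heps+B$. Take
$\widehat{\vec u}\in\widehat{\core}_{\heps}$ and put
$\vec x=\widehat{\vec u}+\vec z$, with $\vec z$ from
Lemma~\ref{lem:transfer}. Then $x(N)=1$, and for every $S$,
\[
x(S)\ge\hv(S)-\heps+d(S)-B\ge v(S)-\heps-B.
\]
Let $M=\{i:x_i<0\}$. Since $x^+(N)\ge1$, the scheme $\vec u=\vec x^+/x^+(N)$
satisfies $\vec u\le\vec x^+$. Therefore
\[
u(S)\ge1-x^+(N\setminus S)=x(S\cup M)\ge v(S\cup M)-\heps-B\ge v(S)-\heps-B,
\]
where the last step is monotonicity. Thus $\vec u\in\core_{\heps+B}$.
\end{proof}

\subsection{Non-Monotone Value Functions}

Take $\widehat{\vec u}\in\widehat{\core}_{\heps}$ and $\vec z$ from
Lemma~\ref{lem:transfer}. Applied to $T=\{i:z_i<0\}$, the lemma gives
$z^+(N)=-z(T)\le B$. Increasing one coordinate of $\vec z^+$ if necessary, we
obtain a vector $\vec y$ with
\[
\vec y\ge0,\qquad y(N)=B,\qquad y(S)\ge d(S)-B\quad\text{for all }S\subseteq N.
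\]
In both proofs below we may assume by symmetry that $\eps^*\ge\heps$.

\propgeneral*
\begin{proof}
The vector $\vec u=(\widehat{\vec u}+\vec y)/(1+B)$ is a scheme. For every $S$
we have $\hu(S)+y(S)\ge v(S)-\heps-B$, and so
\[
(1+B)\bigl(v(S)-u(S)\bigr)\le B\,v(S)+\heps+B\le\heps+2B.
\]
Hence $(1+B)\eps^*\le\heps+2B$, that is, $\eps^*-\heps\le(2-\eps^*)B$.
\end{proof}

\propbinary*
\begin{proof}
Since $B\le1$, the vector $\vec u=(1-B)\widehat{\vec u}+\vec y$ is a scheme.
Only coalitions with $v(S)=1$ need checking. If $\hv(S)=1$, then
$u(S)\ge\hu(S)-B\ge1-\heps-B$. If $\hv(S)=0$, then $d(S)=1$ and
$u(S)\ge y(S)\ge1-B$. Thus $\vec u\in\core_{\heps+B}$.
\end{proof}

\section{Appendix for Section~\ref{sec:comp}: Computing the Least Core}

We use Helly's theorem: if finitely many convex subsets of an $n$-dimensional
real affine space have no common point, then some $n+1$ or fewer of them have
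no common point.

\thmsample*
\begin{proof}
For $\widehat{\vec u}\in\widehat{\core}_{\heps}$, the pair
$(\widehat{\vec u},\heps)$ meets every sampled constraint. This gives
$\eps\le\heps$, and with it the first inequality.

We next show that at most $n$ samples determine the solution. Work in the
$n$-dimensional affine space of pairs $(\vec u',\eps')$ with $u'(N)=1$. Let
$K$ consist of the pairs with $\vec u'\ge0$ and $\eps'\ge0$ that are strictly
better than $(\vec u,\eps)$: either $\eps'<\eps$, or $\eps'=\eps$ and
$\|\vec u'\|_2<\|\vec u\|_2$. The set $K$ is convex, and no point of $K$ lies
in all $m$ sampled halfspaces. The halfspaces themselves have a common point.
By Helly's theorem, there is thus a set $I\subseteq[m]$ with $|I|\le n$ whose
constraints already exclude all of $K$. By uniqueness, $\sol(R)=\sol([m])$
whenever $I\subseteq R\subseteq[m]$.

Call a pair \emph{bad} if it violates the constraint of $S\sim\cD$ with
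probability greater than $\delta$, and let $p$ be the probability that
$\sol([m])$ is bad. Form $R$ by keeping each index with probability $1/2$,
independently of the other indices and of the samples. Let $E$ be the event
that $\sol(R)$ is bad and yet satisfies the constraint of $S_j$ for every
$j\notin R$.

Condition first on the samples. If $\sol([m])$ is bad, then $E$ occurs
whenever $R\supseteq I$, so $\mathbb P[E]\ge2^{-n}p$. Condition instead on $R$
and $(S_j)_{j\in R}$. This fixes $\sol(R)$, and the other samples remain
independent draws from $\cD$, so $E$ has conditional probability at most
$(1-\delta)^{m-|R|}$. Therefore
\[
p\le2^n\,\mathbb E\bigl[(1-\delta)^{m-|R|}\bigr]
=2^n(1-\delta/2)^m\le2^ne^{-\delta m/2}\le\gamma.\qedhere
\]
\end{proof}

\end{document}
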